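# A Necessary and Sufficient Condition for the Existence of Equilibria in Hierarchical Cournot Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical Cournot game, leaders choose outputs while anticipating the equilibrium of a set of followers. The leader problems are nonconvex, and a global equilibrium need not exist. We determine exactly which convex leader costs guarantee a pure global equilibrium of the conventional formulation for every follower game with a nonincreasing, upper semicontinuous residual price. The condition is an explicit inequality on the costs. When it holds, an equilibrium is obtained by maximizing one function, independent of demand and followers, over the shared constraint. When it fails, an affine demand and a single capacitated follower suffice to destroy all equilibria. The same inequality characterizes the convex costs for which the classical Cournot game has an equilibrium under every demand. For quadratic costs it holds whenever the coefficients are within a factor of five, and five is sharp. We deduce existence for hierarchies of any depth. With two or more markets, we show that identical leaders always have an equilibrium, while no heterogeneity can be allowed in general.

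## 1 Introduction

This paper studies games in which several Stackelberg leaders choose quantities simultaneously and a group of followers then responds. Each leader solves a mathematical program with equilibrium constraints (MPEC), and together these problems form an equilibrium problem with equilibrium constraints. We ask when this problem has a global equilibrium in pure strategies.

The model goes back to Sherali [16] and is widely used for power markets. Its difficulty is that the leaders face a residual price, formed by composing demand with the follower equilibrium. Capacity limits put kinks in this price, and multiple follower equilibria make it jump. The usual existence theorems need curvature properties that such a function does not have.

Kulkarni and Shanbhag [8] proposed to avoid curvature assumptions by optimizing a potential function over a shared constraint. Their optimizers are equilibria of a *modified* game, in which a deviating leader must keep the conjectures of all rivals feasible. They suggested that this might lead to existence statements for the conventional game. We obtain such statements for quantity-setting leaders and find their exact limits. Our contributions are the following.

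(i) For a single market we introduce an inequality on convex leader costs, called *balance*. The conventional game has an equilibrium for all regular follower games **if and only if** the costs are balanced (Theorem 3.2). In that case an equilibrium is recovered from one optimization problem over the shared constraint (Theorem 3.1). We assume no concavity of profits, no continuity of prices and no uniqueness of follower equilibria.

(ii) A hierarchy with any number of balanced tiers has a pure subgame-perfect equilibrium for every price function (Theorem 3.4). Balance holds for firms that own copies of a common plant in numbers within a factor of 2, and for quadratic costs within a factor of 5. Both constants are sharp (Proposition 5.1).

(iii) When several markets are cleared by a convex program, identical leaders always have an equilibrium, again obtained from one MPEC (Theorem 4.1). With two or more markets this fails for arbitrarily small cost differences (Theorem 4.2).

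Contribution (i) also concerns the classical Cournot model. McManus [10] and Roberts and Sonnenschein [15] proved that *identical* convex costs guarantee existence for arbitrary demand. Theorem 3.2 identifies all convex cost profiles with this property.

Section 2 gives the formulation and reviews earlier work. Section 3 treats a single market and Section 4 several markets. Section 5 works out examples, and Section 6 concludes.

## 2 Hierarchical Cournot games: examples and background

Section 2.1 states the model, Section 2.2 discusses the known results, and Section 2.3 collects facts about affine prices.

### 2.1 Conventional formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of leaders. Leader $i$ has a strategy set $X_i=[0,K_i]$ with $K_i>0$, or $X_i=[0,\infty)$. Its *cost* $c_i$ is continuous, convex and nondecreasing on $X_i$, with $c_i(0)=0$. We put $c_i=+\infty$ outside $X_i$ and write $\bar x\triangleq\sum_ix_i$.

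When the leaders produce $z$ in total, the set of follower equilibria is $\mathcal S(z)$, and $y\in\mathcal S(z)$ results in the price $r(z,y)$. As in [8], leader $i$ chooses an output $x_i$ and an optimistic conjecture $y_i$:

$$
\mathrm L_i(x^{-i}):\qquad \min_{x_i,y_i}\ c_i(x_i)-x_i\,r(\bar x,y_i)\quad\text{subject to}\quad x_i\in X_i,\ \ y_i\in\mathcal S(\bar x).
$$

We denote this game by $\mathscr E$. Its *shared constraint* is

$$\mathcal F\triangleq\{(x,y): x_i\in X_i,\ y_i\in\mathcal S(\bar x)\ \text{for all } i\}.$$

An *equilibrium* is a point of $\mathcal F$ at which each $(x_i,y_i)$ is a global solution of $\mathrm L_i(x^{-i})$.

**Definition 2.1 (Price functions and regular followers).** A *price function* is a nonincreasing, upper semicontinuous map $P:[0,\infty)\to\mathbb R$ with $P(z)\le0$ for all large $z$. The follower game is *regular* if the residual price $P(z)\triangleq\max_{y\in\mathcal S(z)}r(z,y)$ exists for all $z\ge0$ and is a price function.

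Let $\mathscr C(P)$ be the Cournot game with profits $x_iP(\bar x)-c_i(x_i)$.

**Lemma 2.1.**

(i) For regular followers, $x$ is part of an equilibrium of $\mathscr E$ if and only if it is an equilibrium of $\mathscr C(P)$. The conjectures can then be chosen equal.

(ii) If $x$ is an equilibrium of $\mathscr C(P)$, and $\tilde P\le P$ with equality at $\bar x$, then $x$ is an equilibrium of $\mathscr C(\tilde P)$.

(iii) If $P$ and $\tilde P$ agree wherever either is nonnegative, then $\mathscr C(P)$ and $\mathscr C(\tilde P)$ have the same equilibria.

**Proof:** Outputs are nonnegative, so a conjecture that maximizes the price is optimal for every leader. This gives (i). In (ii), the profits at $x$ are unchanged and no deviation becomes more profitable. For (iii), equilibrium profits are nonnegative. Hence either $\bar x=0$ or the equilibrium price is nonnegative, and a profitable deviation must have a positive price. ∎

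### 2.2 Examples and earlier results

**Classical Cournot games.** Without followers, $\mathscr E$ is $\mathscr C(P)$. One line of work restricts the curvature of $P$; see Novshek [12], Amir [1] and Ewerhart [5]. Novshek also gave examples without an equilibrium. A second line leaves $P$ essentially arbitrary and restricts the costs. It consists of the theorem for identical convex costs [10, 15] and Kukushkin's extension to a common convex cost with different capacities [7]. These are the results closest to ours. We know of no earlier necessary and sufficient condition on the costs.

**Cournot followers.** Here $r(z,y)=p(z+\bar y)$ for a market price function $p$. Sherali [16] and DeMiguel and Xu [4] impose conditions under which the follower equilibrium is unique and the leaders' profits are concave. Hinnosaar [6] treats any number of tiers of identical players, under regularity conditions on the inverted best responses. The quasi-potential theorem of [9] allows multiple follower equilibria, but it requires the follower-dependent term to be the same for all leaders. The revenue $x_ip(\bar x+\bar y_i)$ is not of this form.

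**Networked markets.** Here outputs and prices are vectors, and a system operator is the follower. Transmission limits can destroy pure equilibria [3]. Pang and Fukushima [14] gave a simple multi-leader game in which one kink in the follower response has the same effect.

### 2.3 Preliminaries

We use the standard device of expressing each output through the price and its slope (cf. [18]). Let $m\triangleq\min_ic_i'(0^+)\ge0$. For $\rho\in\mathbb R$ and $b>0$, let $s_i(\rho,b)$ be the unique $q$ with

$$\rho-bq\in\partial c_i(q).$$

By monotonicity of $\partial c_i$, the function $s_i$ is nondecreasing and $(1/b)$-Lipschitz in $\rho$, and $0\le s_i\le(\rho-m)_+/b$. The definition also gives

$$s_i\big(\rho+t\,s_i(\rho,b),\,b+t\big)=s_i(\rho,b)\qquad(t>-b).$$

It follows that $s_i$ is locally Lipschitz, hence differentiable almost everywhere. Where it is differentiable,

$$\theta_i\triangleq b\,\partial_\rho s_i\in[0,1],\qquad b\,\partial_bs_i=-\theta_is_i.\tag{1}$$

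At such a point $\theta_i=0$ if $s_i$ is an endpoint of $X_i$. If $s_i$ is interior and $c_i$ is $C^2$ near it, then $\theta_i=b/(b+c_i''(s_i))$.

Consider the affine price $a-bz$. The best response of leader $i$ to a rival total $R$ is $s_i(a-bR,2b)$. Thus $x$ is an equilibrium exactly when $x_i=s_i(\rho,b)$ for all $i$, where

$$\rho+b\sum_js_j(\rho,b)=a.\tag{2}$$

The left side increases in $\rho$ at rate at least one. So the equilibrium is unique, and its price $\rho(a,b)$ and total output $Q(a,b)=(a-\rho(a,b))/b$ are locally Lipschitz. The function $Q$ is nondecreasing and $(1/b)$-Lipschitz in $a$, and it vanishes for $a\le m$. For $a>m$, the bound $bQ\le N(\rho-m)$ gives

$$0<b\,Q(a,b)\le\kappa\,(a-m),\qquad\kappa\triangleq\frac{N}{N+1}.\tag{3}$$

## 3 Existence statements for a single market

Section 3.1 shows how equilibria are lost. Section 3.2 defines balance and constructs the function to be maximized. Sections 3.3 and 3.4 prove sufficiency and necessity, and Section 3.5 treats the follower level.

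### 3.1 Motivation: a follower with a capacity

**Example 3.1.** Let the market price be $56-2Z$, where $Z$ is total output. One follower has zero cost and capacity $8$. Two leaders have constant marginal costs $0$ and $14$. The follower produces $\min\{8,(14-z/2)_+\}$, so by Lemma 2.1(iii) we may take

$$P(z)=\max\{28-z,\ 40-2z\}.$$

By Lemma 2.1(ii), an equilibrium must be the equilibrium for one of the two affine pieces. These are $(14,0)$ and $(9,2)$. At the first, leader 1 earns $196$ but can earn $200$ by producing $10$. At the second, leader 1 earns $162$ but can earn $169$ by producing $13$. Hence $\mathscr E$ has no equilibrium, although it is a potential game in the sense of [8]. □

Here the rival of leader 1 produces more under the steeper price. We shall see that this is the only obstruction.

### 3.2 Balanced costs and a substitute for the potential

**Definition 3.1 (Balance).** The costs are *balanced at* $(\rho,b)$ if all $s_j$ are differentiable there and

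$$\sum_{j\ne i}\theta_j\Big(s_j-\frac{\theta_i}{1+\theta_i}\,s_i\Big)\ \ge\ 0\qquad\text{for all } i\in\mathcal N.\tag{B}$$

They are *balanced* if this holds for almost every $(\rho,b)\in\mathbb R\times(0,\infty)$.

The factor $\theta_i/(1+\theta_i)\le\frac12$ is the absolute slope of leader $i$'s reaction curve. So (B) holds, in particular, if no leader produces more than twice the $\theta$-weighted average of its rivals' outputs.

Our construction rotates an affine price continuously about its own equilibrium point. This leads to the differential equation

$$\dot a_\lambda(b)=Q(a_\lambda(b),b),\qquad a_\lambda(1)=\lambda,\tag{4}$$

where a dot denotes $d/db$. Since $Q$ is $(1/b)$-Lipschitz in $a$, the solution is unique and exists on all of $(0,\infty)$. It is strictly increasing in $\lambda$, and $a_\lambda\equiv\lambda$ for $\lambda\le m$.

Write $\rho_\lambda(b)$, $q_{i,\lambda}(b)$ and $Q_\lambda(b)$ for the equilibrium price, outputs and total under the price $a_\lambda(b)-bz$. Put $R_{i,\lambda}\triangleq Q_\lambda-q_{i,\lambda}$.

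**Lemma 3.1.**

(i) Each $Q_\lambda$ is nonincreasing, so each $a_\lambda$ is concave.

(ii) Let $J$ be an open interval. Then (B) holds almost everywhere on $\{(\rho_\lambda(b),b):\lambda\in J,\ b>0\}$ if and only if $R_{i,\lambda}$ is nonincreasing for all $i$ and all $\lambda$ in the closure of $J$.

**Proof:** The map $(\lambda,b)\mapsto(a_\lambda(b),b)$ is a locally bi-Lipschitz bijection of $\mathbb R\times(0,\infty)$, because it and its inverse are given by the flow of (4). By (2), the same holds for $(a,b)\mapsto(\rho(a,b),b)$. Their composition therefore preserves null sets in both directions, and the chain rule applies at almost every $(\lambda,b)$.

From $\rho=a-bQ$, (4) and (1),

$$\dot\rho=-b\dot Q,\qquad b\dot q_j=\theta_j(\dot\rho-q_j).$$

Sum the second identity over $j$ and put $\Theta=1+\sum_j\theta_j$. This gives $\dot\rho=\sum_j\theta_jq_j/\Theta\ge0$, so $\dot Q\le0$. Moreover,

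$$b\dot R_i=\theta_iq_i-(1+\theta_i)\dot\rho=-\frac{1+\theta_i}{\Theta}\sum_{j\ne i}\theta_j\Big(q_j-\frac{\theta_i}{1+\theta_i}q_i\Big).$$

By Fubini's theorem and continuity, a locally Lipschitz function of $(\lambda,b)$ is nonincreasing in $b$ for every $\lambda$ in the closure of $J$ exactly when its $b$-derivative is nonpositive almost everywhere on $J\times(0,\infty)$. Both claims follow. ∎

The next lemma drives both directions of the main theorem. Fix $\lambda$ and $i$. For $R\ge0$, let

$$g_R(b)\triangleq\max_{u\in X_i}\big\{u\,\big(a_\lambda(b)-b(R+u)\big)-c_i(u)\big\},$$

and let $u_R(b)$ be the maximizer.

**Lemma 3.2.** The function $g_R$ is continuously differentiable, and

$$\dot g_R(b)=\omega(b)\,u_R(b)\,\big(R_{i,\lambda}(b)-R\big)\quad\text{for some }\omega(b)\in[\tfrac12,1].$$

**Proof:** The maximizer $u_R(b)=s_i(a_\lambda(b)-bR,2b)$ is unique and continuous in $b$. The envelope theorem and (4) give $\dot g_R=u_R\,(Q_\lambda-R-u_R)$.

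We also have $q_{i,\lambda}=s_i(a_\lambda-bR_{i,\lambda},2b)$, and $s_i(\cdot,2b)$ is nondecreasing and $1/(2b)$-Lipschitz. Hence $u_R-q_{i,\lambda}=t\,(R_{i,\lambda}-R)$ for some $t\in[0,\frac12]$. Therefore $Q_\lambda-R-u_R=(1-t)(R_{i,\lambda}-R)$. ∎

Now take the envelope of the rotating lines. For $z\ge0$ and $\rho\in\mathbb R$, define

$$D_\lambda(z)\triangleq\sup_{b>0}\{a_\lambda(b)-bz\},\qquad \Pi(z,\rho)\triangleq\max\{\lambda:D_\lambda(z)\le\rho\}.$$

The function $D_\lambda(z)$ is lower semicontinuous in $(\lambda,z)$, convex in $z$ and nondecreasing in $\lambda$. It equals $\lambda$ for $\lambda\le m$, and it is always at least $\lambda-z$. So the maximum defining $\Pi$ exists, and

$$\Pi(z,\rho)\ge\lambda\iff\rho\ge D_\lambda(z).\tag{5}$$

Notice that $\Pi$ depends only on the leaders' costs.

**Lemma 3.3.**

(i) Let $\lambda>m$. Then $Q_\lambda>0$, and $Q_\lambda(b)\to0$ as $b\to\infty$. Moreover $D_\lambda(0)=\infty$, $m<D_\lambda(z)<\infty$ for $z>0$, and $D_\lambda(Q_\lambda(b))=\rho_\lambda(b)$.

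(ii) For $\lambda\ge m$ and $z>0$, we have $D_\mu(z)\to D_\lambda(z)$ as $\mu\downarrow\lambda$.

**Proof:** (i) We have $a_\lambda>a_m\equiv m$, so $Q_\lambda>0$. By (3), $(a_\lambda(b)-m)b^{-\kappa}$ is nonincreasing. For $b\ge1$ this gives $Q_\lambda(b)\le(\lambda-m)b^{\kappa-1}\to0$, so $D_\lambda(z)$ is finite for $z>0$. For $b\le1$ it gives $a_\lambda(b)-m\ge(\lambda-m)b^\kappa$, which exceeds $bz$ for small $b$. Hence $D_\lambda(z)>m$. The last identity holds because $a_\lambda$ is concave with derivative $Q_\lambda$.

It remains to show that $a_\lambda(b)\to\infty$. Choose $i$ with $c_i'(0^+)=m$ and put $\delta=(\lambda-m)/2$. Since $q_{i,\lambda}(b)\to0$, optimality gives $a_\lambda-bQ_\lambda-bq_{i,\lambda}\le m+\delta$ for large $b$. As $a_\lambda\ge\lambda$ there, we get $\dot a_\lambda=Q_\lambda\ge\delta/(2b)$. The integral of this bound diverges.

(ii) Choose $b_0$ with $Q_{\lambda+1}(b_0)<z$. For $\mu\le\lambda+1$, the supremum defining $D_\mu(z)$ can be restricted to $b\le b_0$. The difference $a_\mu-a_\lambda$ is nondecreasing in $b$, since $Q$ is nondecreasing in $a$. Thus

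$$0\le D_\mu(z)-D_\lambda(z)\le a_\mu(b_0)-a_\lambda(b_0)\to0.\qquad∎$$

**Remark 3.1.** Suppose all leaders have the cost $mq$ on $[0,\infty)$. For $\rho>m$, the function $\Pi$ is then an increasing transformation of $z^N(\rho-m)$. This is the known ordinal potential $(\rho-m)\prod_ix_i$ (see [11]) at equal outputs, up to a constant factor. For general costs we do not claim that $\Pi$ is a potential. We use only its maximizers. □

### 3.3 Existence of global equilibria

Consider the MPEC

$$\mathrm P^{\Pi}:\qquad\max_{z,w}\ \Pi(z,r(z,w))\quad\text{subject to}\quad z\ge0,\ \ w\in\mathcal S(z).$$

Its constraint is the equilibrium constraint of $\mathcal F$, written for total output and a common conjecture. Since $\Pi$ is nondecreasing in $\rho$, the problem amounts to maximizing $\Pi(z,P(z))$.

If $P\le m$ on $(0,\infty)$, then $x=0$ is an equilibrium of $\mathscr C(P)$, because $c_i(u)\ge mu$. The next theorem covers all other cases. It needs (B) only above the residual demand curve.

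**Theorem 3.1 (Maximizers of $\mathrm P^\Pi$ and equilibria of $\mathscr E$).** Let $P$ be a price function with $P(z)>m$ for some $z>0$. Suppose (B) holds for almost every $(\rho,b)$ satisfying

$$\rho>P\Big(\sum_js_j(\rho,b)\Big).\tag{6}$$

Then $\Pi(z,P(z))$ has a smallest maximizer $z^*$, and $\mathscr C(P)$ has an equilibrium with total output $z^*$. If $P$ is the residual price of a regular follower game, then $\mathscr E$ has an equilibrium with this total and a common conjecture.

**Proof:** *Step 1: an envelope touches $P$ from above.* By (5), the superlevel sets of $\Pi(z,P(z))$ are the closed sets $\{z:P(z)\ge D_\mu(z)\}$. For $\mu>m$ they are bounded and exclude $0$, by Lemma 3.3(i). One of these is nonempty, by Lemma 3.3(ii) applied at $m$. So the maximum $\lambda>m$ is attained, and there is a smallest maximizer $z^*>0$.

For every $\mu>\lambda$ we have $P<D_\mu$. Letting $\mu\downarrow\lambda$ and using (5) at $z^*$, we obtain

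$$P\le D_\lambda\ \text{ on }(0,\infty),\qquad P(z^*)=D_\lambda(z^*).\tag{7}$$

*Step 2: each $q_\lambda(\beta)$ is an equilibrium for the price $D_\lambda$.* For $\mu>\lambda$ and all $b$,

$$\rho_\mu(b)=D_\mu(Q_\mu(b))>P(Q_\mu(b)),$$

so these points satisfy (6). By Lemma 3.1(ii) with $J=(\lambda,\infty)$, every $R_{i,\lambda}$ is nonincreasing.

Fix $\beta>0$ and $i$, and put $x=q_\lambda(\beta)$ and $R=R_{i,\lambda}(\beta)$. By Lemma 3.2, $\dot g_R\ge0$ on $(0,\beta)$ and $\dot g_R\le0$ on $(\beta,\infty)$. Hence $g_R(b)\le g_R(\beta)$ for all $b$. By Lemma 3.3(i), $g_R(\beta)=x_iD_\lambda(\bar x)-c_i(x_i)$. Taking the supremum over $b$ gives

$$x_iD_\lambda(\bar x)-c_i(x_i)\ \ge\ \max\big\{0,\ uD_\lambda(\bar x-x_i+u)-c_i(u)\big\}\quad\text{for all } u\in X_i\setminus\{0\}.\tag{8}$$

*Step 3: the total $z^*$ is reached.* Let $Q^0=\lim_{b\downarrow0}Q_\lambda(b)\in(0,\infty]$. Suppose $z^*>Q^0$. On $[Q^0,\infty)$ the function $D_\lambda$ equals the constant $a_\lambda(0^+)$. Then $P(Q^0)\ge P(z^*)=D_\lambda(Q^0)$, so $Q^0$ is a smaller maximizer, a contradiction. Thus $0<z^*\le Q^0$.

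Since $Q_\lambda$ is continuous and tends to $0$, there are $\beta_k$ with $Q_\lambda(\beta_k)\to z^*$. Let $x$ be a limit point of $q_\lambda(\beta_k)$. The convex function $D_\lambda$ is continuous on $(0,\infty)$, so $x$ satisfies (8), with $\bar x=z^*$. By (7), $x$ is an equilibrium of $\mathscr C(P)$. Lemma 2.1(i) gives the last claim. ∎

### 3.4 Necessity of balance

We can now prove the main result.

**Theorem 3.2 (Characterization of existence).** For leader costs as in Section 2.1, the following are equivalent.

(i) The costs are balanced.

(ii) The Cournot game $\mathscr C(P)$ has an equilibrium for every price function $P$.

(iii) The game $\mathscr E$ has an equilibrium for every regular follower game.

(iv) The game $\mathscr E$ has an equilibrium whenever the market price is affine and decreasing and there is one Cournot follower, with a cost $\frac12\gamma y^2$ on $[0,K]$, where $\gamma,K>0$.

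**Proof:** Section 3.3 gives (i)⇒(ii), and Lemma 2.1(i) gives (ii)⇒(iii).

In the setting of (iv), let the market price be $A-BZ$. By the follower's optimality condition, the residual price $\rho=P(z)$ is the unique solution of

$$z=\frac{A-\rho}{B}-\min\Big\{K,\frac{\rho_+}{B+\gamma}\Big\}.\tag{9}$$

So $P$ is continuous and decreases to $-\infty$. This follower game is regular, and (iii)⇒(iv).

It remains to show that (iv) fails when the costs are not balanced.

*Step 1: two slopes.* By Lemma 3.1(ii), some $R_{i,\lambda}$ is not nonincreasing, and necessarily $\lambda>m$. We drop the subscript $\lambda$. By subdividing, we find $\beta_1<\beta_2<2\beta_1$ with $R_i(\beta_1)<R_i(\beta_2)$.

Let $b_1$ be the last point of $[\beta_1,\beta_2]$ where $R_i=R_i(\beta_1)$. Let $b_2$ be the first later point where $R_i=\frac12(R_i(\beta_1)+R_i(\beta_2))$. Then $b_1<b_2<2b_1$ and

$$R_i(b_1)<R_i(b)<R_i(b_2)\qquad\text{for } b_1<b<b_2.$$

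Since $Q$ is nonincreasing, we also have $q_i(b)>Q(\beta_2)-R_i(\beta_2)\ge0$ on $[b_1,b_2]$.

Apply Lemma 3.2 with $R=R_i(b_1)$. Then $\dot g_R\ge0$ on $(b_1,b_2)$, strictly so near $b_1$ because $u_R(b_1)=q_i(b_1)>0$. With $R=R_i(b_2)$ we get $\dot g_R\le0$, strictly so near $b_2$. Therefore

$$g_{R_i(b_1)}(b_2)>g_{R_i(b_1)}(b_1),\qquad g_{R_i(b_2)}(b_1)>g_{R_i(b_2)}(b_2).\tag{10}$$

*Step 2: a price without an equilibrium.* Let $\ell_k(z)=a(b_k)-b_kz$ and $P_0=\max\{\ell_1,\ell_2\}$. Suppose $x$ is an equilibrium of $\mathscr C(P_0)$, and choose $k$ with $P_0(\bar x)=\ell_k(\bar x)$. By Lemma 2.1(ii), $x=q(b_k)$, so leader $i$ earns $g_{R_i(b_k)}(b_k)$. Since $P_0\ge\ell_{3-k}$, this leader can earn at least $g_{R_i(b_k)}(b_{3-k})$. By (10) that is strictly more, a contradiction.

*Step 3: a follower that generates this price.* By (4), the two lines cross at the average $z_0$ of $Q$ over $[b_1,b_2]$. Their common value satisfies $\rho_0\ge\ell_1(Q(b_1))>m\ge0$. Put $\sigma=1/b_1-1/b_2\in(0,1/b_2)$, and set

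$$B=b_2,\qquad\gamma=1/\sigma-b_2,\qquad K=\sigma\rho_0,\qquad A=a(b_2)+b_2K.$$

Then (9) reads $z=z_0+(\rho_0-\rho)/b_2$ for $\rho\ge\rho_0$, and $z=z_0+(\rho_0-\rho)/b_1$ for $0\le\rho\le\rho_0$. So the residual price agrees with $P_0$ wherever either is nonnegative. By Lemma 2.1, $\mathscr E$ has no equilibrium. ∎

**Remark 3.2.** For this class of games, optimization over the shared constraint is a complete method. If the leaders' costs guarantee existence at all, then $\mathrm P^\Pi$ produces an equilibrium. □

### 3.5 Regularity of followers and deeper hierarchies

We next show that Cournot followers are regular without any curvature condition on demand. Part (i) below describes the followers by a variational inequality, as in [8]. Part (ii) uses their global Nash equilibria.

**Proposition 3.3 (Cournot followers are regular).** Let $p$ be a price function, let the followers have costs as in Section 2.1, and let $r(z,y)=p(z+\bar y)$. The follower game is regular in each of the following cases.

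(i) $p$ is $C^1$ with $p'<0$, and $\mathcal S(z)$ is the solution set of the followers' first-order conditions.

(ii) The followers' costs are balanced, and $\mathcal S(z)$ is their set of Nash equilibria.

**Proof:** It suffices to show that $T(z)\triangleq\min\{z+\bar y:y\in\mathcal S(z)\}$ exists and is lower semicontinuous and nondecreasing. Then $P=p\circ T\le p$ is a price function.

(i) The first-order conditions say that $y_f=s_f(p(Z),-p'(Z))$, where $Z=z+\bar y$. So the possible totals are the roots of $H(Z)=z$, where

$$H(Z)=Z-\sum_fs_f(p(Z),-p'(Z)).$$

The function $H$ is continuous, $H(0)\le0$, and $H(Z)=Z$ for large $Z$. Hence $T(z)=\min\{Z\ge0:H(Z)\ge z\}$, which has the required properties.

(ii) By Theorem 3.2, $\mathcal S(z)\neq\emptyset$. We first show that the graph of $\mathcal S$ is closed. Let $y^k\in\mathcal S(z^k)$ and $(z^k,y^k)\to(z,y)$, with totals $Z^k\to Z$. Let $u>0$ be feasible for follower $f$, and let $0<u'<u$. For large $k$, monotonicity of $p$ gives

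$$y^k_fp(Z^k)-c_f(y_f^k)\ \ge\ u'p(Z^k-y^k_f+u')-c_f(u')\ \ge\ u'p(Z-y_f+u)-c_f(u').$$

Let $k\to\infty$, using upper semicontinuity of $p$, and then let $u'\uparrow u$. This shows that $u$ is not a profitable deviation from $y$. Neither is $u=0$, since profits stay nonnegative in the limit. So the graph is closed, and $T$ exists and is lower semicontinuous.

For monotonicity, take $z'<z$ and $y\in\mathcal S(z)$, with total $Z$. We find an element of $\mathcal S(z')$ with total at most $Z$. When the total is $Z$, follower $f$'s gain from changing its output from $v$ to $v+h$ is

$$G_f(v,h)=v\,[p(Z+h)-p(Z)]+h\,p(Z+h)-[c_f(v+h)-c_f(v)].$$

Call $v$ *up-stable* if $G_f(v,h)\le0$ for all feasible $h>0$, and *down-stable* if this holds for all feasible $h<0$. The gain is nonincreasing in $v$ for $h>0$ and nondecreasing in $v$ for $h<0$. So feasible outputs above an up-stable one are up-stable, and those below a down-stable one are down-stable. Each $y_f$ is both.

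Replace $p$ by $\min\{p,-1\}$ on $(Z,\infty)$. By Theorem 3.2, the followers have an equilibrium $y'$ for this truncated price at leader output $z'$. Its total $Z'$ is at most $Z$, since equilibrium profits are nonnegative.

*Case $Z'=Z$.* Each $y_f'$ is down-stable, and $\bar y<\bar y'$. Choose $y''$ with $y_f\le y_f''\le\max\{y_f,y_f'\}$ and $\bar y''=\bar y'$. Each $y_f''$ is both up-stable and down-stable, so $y''\in\mathcal S(z')$.

*Case $Z'<Z$.* We claim that $y'\in\mathcal S(z')$. Only deviations that raise the total above $Z$ need to be checked. If $f$ has such a deviation, then $v=y_f'+Z-Z'$ is feasible and is no better than $y'_f$. So it suffices to show that $v$ is up-stable. This is clear if $v\ge y_f$.

If $v<y_f$, put $h=Z'-Z$. Then $G_f(v,h)\ge0\ge G_f(y_f,h)$, while

$$G_f(y_f,h)-G_f(v,h)\ge(y_f-v)\,(p(Z')-p(Z)).$$

Hence $p(Z')=p(Z)$, and $G_f(v,h)\ge0$ becomes $c_f(v)-c_f(y'_f)\ge(v-y'_f)p(Z)$. By convexity, marginal cost beyond $v$ is at least $p(Z)$. So $v$ is up-stable. ∎

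**Theorem 3.4 (Hierarchies of any depth).** Let firms be arranged in tiers $1,\dots,L$. The firms of a tier move simultaneously after observing all earlier outputs. If the costs within each tier are balanced, then a pure subgame-perfect equilibrium exists for every market price function $p$. For $L=2$, its outcome can be chosen to be an equilibrium of $\mathscr E$.

**Proof:** Put $p_L=p$. Suppose $p_t$ is a price function. After a history with cumulative output $z$, let tier $t$ play an equilibrium of $\mathscr C(p_t(z+\cdot))$ with the least total output. Let $T_t(z)$ be the resulting cumulative output. By the proof of Proposition 3.3(ii), $T_t$ is well defined and $p_{t-1}\triangleq p_t\circ T_t$ is a price function.

By backward induction, $p_t(z)$ is the final price when the cumulative output after tier $t$ is $z$. Each firm moves once, so none has a profitable deviation at any history. For $L=2$, $p_1$ is the residual price, and Lemma 2.1(i) applies. ∎

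## 4 Existence statements for several markets

Now let $X_i\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $c_i$ be continuous and convex on $X_i$. The follower level maximizes a concave surplus, given the leaders' total injections $z$. We assume that its optimal value $W:\mathbb R^n\to\mathbb R$ is finite and concave. The clearing prices form the superdifferential $\mathcal S(z)=\partial W(z)$, as in nodal pricing under convex network constraints. Leader $i$ solves

$$\min_{x_i,y_i}\ c_i(x_i)-x_i^\top y_i\quad\text{subject to}\quad x_i\in X_i,\ \ y_i\in\partial W(\bar x).$$

### 4.1 Identical leaders

Suppose $X_i=X$ and $c_i=c$ for all $i$, and consider

$$\mathrm P^\Phi:\qquad\max_{v,w}\ \Phi(v,w)\triangleq v^\top w+\tfrac{N-1}{N}W(Nv)-Nc(v)\quad\text{subject to}\quad v\in X,\ \ w\in\partial W(Nv).$$

In one market, $\Phi$ is the weighted sum of profit and welfare whose first-order condition Bergstrom and Varian [2] identified with that of a symmetric Cournot equilibrium. We show that its global maximizers are global equilibria in any dimension, even if profits are nonconcave or discontinuous.

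**Theorem 4.1 (Maximizers of $\mathrm P^\Phi$ and equilibria of $\mathscr E$).** If $(v,w)$ solves $\mathrm P^\Phi$, then $(x_i,y_i)=(v,w)$ for all $i$ is an equilibrium of $\mathscr E$. A solution exists if $X$ is compact, or if $c(v)/\|v\|\to\infty$ as $\|v\|\to\infty$.

**Proof:** Let $(u,w')$ be a feasible deviation, and put $v'=(u+(N-1)v)/N$. Then $(v',w')$ is feasible for $\mathrm P^\Phi$, and $u=v'+(N-1)(v'-v)$. Concavity of $W$ and convexity of $c$ give

$$N(v'-v)^\top w'\le W(Nv')-W(Nv),\qquad c(u)\ge Nc(v')-(N-1)c(v).$$

Combining these,

$$[u^\top w'-c(u)]-[v^\top w-c(v)]\ \le\ \Phi(v',w')-\Phi(v,w)\ \le\ 0.$$

For existence, $\partial W$ is locally bounded and has a closed graph, which settles the compact case. In general $Nv^\top w\le W(Nv)-W(0)$, and $W$ has an affine majorant. So $\Phi\to-\infty$ as $\|v\|\to\infty$ when $c$ is superlinear. ∎

### 4.2 Heterogeneous leaders

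Consider an affine price $a-Bz$ with $B$ symmetric and positive definite. The game then has the strongly convex exact potential (cf. [11, 17])

$$\Psi(x)=\sum_jc_j(x_j)-a^\top\bar x+\tfrac12\bar x^\top B\bar x+\tfrac12\sum_jx_j^\top Bx_j.$$

Its nonsmooth part is separable, so its minimizer is the unique equilibrium.

**Theorem 4.2 (Nonexistence in two or more markets).** Let $n\ge2$. Suppose that for some such affine price, the equilibrium outputs $x^0_j$ are not all equal, each $x_j^0$ is interior to $X_j$, and each $c_j$ is $C^2$ near $x_j^0$. Then there is a concave $C^1$ function $W$, with two quadratic pieces, for which $\mathscr E$ has no equilibrium.

**Proof:** *Step 1: two outputs can be made linearly independent.* Relabel so that $x_1^0\ne0$ and $x_2^0\ne x_1^0$. Suppose $x_2^0=tx_1^0$. With $\rho=a-B\bar x^0$, the equilibrium conditions are $\rho=Bx_j+\nabla c_j(x_j)$.

Replace $(\rho,B)$ by $(\rho+\varepsilon Ex_1^0,\ B+\varepsilon E)$, with $E$ symmetric. The solutions stay interior for small $\varepsilon$, and $x_1$ is unchanged. The derivative of $x_2$ at $\varepsilon=0$ is

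$$(1-t)\big(B+\nabla^2c_2(x_2^0)\big)^{-1}Ex_1^0.$$

Since $t\neq1$ and $n\ge2$, we can choose $E$ so that this is not a multiple of $x_1^0$. After redefining $a=\rho+B\bar x$, we may assume that $x_1^0$ and $x_2^0$ are independent.

*Step 2: the function $W$.* Choose a unit vector $\nu$ such that $\nu^\top x_1^0$ and $\nu^\top x_2^0$ have strictly opposite signs. Put $h(z)=\nu^\top(z-\bar x^0)$. Let $x(\eta)$ be the equilibrium for the affine price $a-Bz+\eta h(z)\nu$. By the implicit function theorem, it is $C^1$ near $\eta=0$.

This price is unchanged when $\nu$ is replaced by $-\nu$. So we can fix the sign of $\nu$ such that $\frac{d}{d\eta}h(\bar x(\eta))\le0$ at $\eta=0$. Let $i\in\{1,2\}$ satisfy $\nu^\top x_i^0>0$. Let $\beta$ be the least eigenvalue of $B$. For small $\eta\in(0,\beta)$, define the concave function

$$W(z)=a^\top z-\tfrac12z^\top Bz+\tfrac\eta2\,\big(h(z)_+\big)^2.$$

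Leader $j$ earns its profit under $a-Bz$ plus the extra term $\eta\,h(\bar x)_+\,\nu^\top x_j$.

*Step 3: there is no equilibrium for small $\eta$.* Suppose $x$ is one.

If $h(\bar x)<0$, the price is locally $a-Bz$. Profits under that price are concave in own output, so $x=x^0$. But $h(\bar x^0)=0$, a contradiction.

If $h(\bar x)=0$, sum the leaders' first-order conditions in the directions $x_j^0-x_j$. Together with strong convexity of $\Psi$, this gives

$$-\eta\|x\|\,\|x-x^0\|\le\Psi'(x;x^0-x)\le-\beta\|x-x^0\|^2.$$

So $x=x^0+O(\eta)$. In particular, $x_i$ is interior and $\nu^\top x_i>0$. Along $x_i+t\nu$, the right derivative of leader $i$'s profit at $t=0$ exceeds the left derivative by $\eta\,\nu^\top x_i>0$. Hence $x_i$ is not a maximizer.

If $h(\bar x)>0$, the argument of the first case gives $x=x(\eta)$. Our choice of sign then implies $h(\bar x)=o(\eta)$, so leader $i$'s extra term is $o(\eta^2)$. By stationarity, the gradient of its profit under $a-Bz$ is

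$$-\eta\big(\nu^\top x_i+h(\bar x)\big)\nu,$$

whose norm is at least a positive constant times $\eta$. That profit has a bounded Hessian near $x_i^0$. So a step of length $O(\eta)$ raises it by at least a positive constant times $\eta^2$. The extra term remains nonnegative after the step, so the deviation is profitable. ∎

**Corollary 4.3.** Let $n\ge2$ and $X_i=\mathbb R^n$. Let the costs be $C^2$ and strongly convex, with $c_i(0)=0$. Then $\mathscr E$ has an equilibrium for every finite concave $W$ if and only if $c_1=\dots=c_N$.

**Proof:** Sufficiency is Theorem 4.1. If $c_1\ne c_2$, choose $v$ with $\nabla c_1(v)\ne\nabla c_2(v)$. The affine market with $B=I$ and equilibrium price $v+\nabla c_1(v)$ has $x_1^0=v\ne x_2^0$. So Theorem 4.2 applies. ∎

## 5 Examples: unequal firms and quadratic costs

We return to a single market and verify balance for two families of costs. Below, $c_i'$ denotes the left derivative.

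**Proposition 5.1 (Sharp bounds on heterogeneity).** The costs are balanced, for arbitrary capacities, in each of the following cases.

(i) $c_j'(v)\le c_i'(2v)$ whenever $i\ne j$, $0<v\in X_j$ and $2v\in X_i$. This includes $c_i(q)=k_i\,c(q/k_i)$ for any cost $c$, provided $\max_ik_i\le2\min_ik_i$.

(ii) $c_i(q)=\frac12d_iq^2$, with $d_i>0$ and $\max_id_i\le5\min_id_i$.

For every $N\ge2$, neither the ratio $2$ nor the ratio $5$ can be increased.

**Proof:** We show that every term of (B) is nonnegative. A firm $j$ at capacity has $\theta_j=0$, so we may assume that $j$ is below capacity.

(i) Suppose $s_j<s_i/2$. Choose $v\in X_j$ with $s_j<v\le s_i/2$. Then

$$\rho-bs_j\le c_j'(v)\le c_i'(2v)\le\rho-bs_i,$$

which is impossible. So $s_j\ge s_i/2\ge\theta_is_i/(1+\theta_i)$.

For sharpness, take $c(q)=(q-1)_+$ on $[0,\infty)$ and $k_1>2k_2=\dots=2k_N$. Choose $q_1<k_1$ and $q_2>k_2$ with $q_1>2q_2$. At $b=1/(q_1-q_2)$ and $\rho=bq_1$, we have $s_1=q_1$, $s_j=q_2$ for $j\ge2$, and $\theta_j=1$ for all $j$. So (B) fails for $i=1$ on a neighborhood of this point.

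(ii) We may assume that $\rho>0$ and that $i$ is below capacity, since otherwise $\theta_is_i=0$. For $k\in\{i,j\}$ we then have $s_k=\rho/(b+d_k)$ and $\theta_k=b/(b+d_k)$. Hence

$$s_j-\frac{\theta_i}{1+\theta_i}s_i=\rho\,\frac{(b-d_i)^2+(5d_i-d_j)\,b}{(b+d_j)(b+d_i)(2b+d_i)}.$$

This is nonnegative when $d_j\le5d_i$. If there are no capacities and $d_2=\dots=d_N>5d_1$, then every term for $i=1$ is negative near $b=d_1$. ∎

Part (i) contains the case of a common convex cost with arbitrary capacities [7, 10, 15].

**Example 5.1 (The hierarchical Cournot game of [8, Section 2.2]).** Leaders have costs $\frac12d_ix_i^2$ and followers have costs $\frac12e_fy_f^2$, with positive coefficients. Suppose

$$\max_id_i\le5\min_id_i,\qquad\max_fe_f\le5\min_fe_f.$$

By Theorem 3.4, the conventional formulation has a global equilibrium for every price function and all capacities.

If instead two uncapacitated leaders have $d_2>5d_1$, then some affine price and one capacitated follower leave no equilibrium.

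In $n\ge2$ markets, with costs $\frac12d_i\|x_i\|^2$ on $\mathbb R^n_+$, the admissible ratio falls from $5$ to $1$. This follows from Theorem 4.1, and from Theorem 4.2 with $B=I$ and a positive price vector. □

**Example 5.2 (Different intercepts).** Theorem 3.1 also applies to costs that are not balanced everywhere. Let $c_i(q)=m_iq+\frac12dq^2$ on $[0,\infty)$, with $d>0$ and $m_i\ge0$. Put $\rho_c=2\max_im_i-\min_im_i$.

Since $s_j=(\rho-m_j)_+/(b+d)$, we have $s_j\ge s_i/2$ whenever $\rho>\rho_c$. So (B) holds there. If

$$P\Big(\sum_j(\rho_c-m_j)/d\Big)\ge\rho_c,$$

then (6) forces $\rho>\rho_c$. An equilibrium therefore exists whenever the competitive price is at least $\rho_c$, whatever the shape of the residual price function. □

## 6 Conclusions

For leaders with convex costs in one market, the inequality (B) is necessary and sufficient for the conventional formulation to have an equilibrium against all regular followers. It is also the exact condition for existence in the classical Cournot game under arbitrary demand. When it holds, one MPEC yields an equilibrium, and the result extends to hierarchies of any depth. In several markets, one MPEC again suffices for identical leaders. Among unconstrained leaders with smooth, strongly convex costs, only identical leaders have such a guarantee.

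The arguments rely on convex costs and on followers who respond to total output. They do not cover nonconvex costs, or spot-forward games [13] in which the follower equilibrium depends on the individual positions of the leaders.
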